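\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TPT}[1]{\R^{#1}/\R\mathbf{1}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\dtri}{d_{\triangle}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Global Convergence and Optimality of Tropical Gradient Descent}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
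\end{center}

\section*{Abstract}

Tropical descent is steepest descent in the tropical norm. Talbut and Monod showed that on tropical location problems it approaches the tropical convex hull of the data at rate $O(1/\sqrt m)$, which guarantees a global minimum when there is one data point. We prove that it globally minimizes every Lipschitz function with tropically convex sub-level sets, provided the gradients it meets are non-zero. This covers tropical linear regression and $\infty$-Wasserstein projection for every sample size. On $\TPT{N}$, with Lipschitz constant $L$ and initial distance $R$ to a minimizer, the last of $m$ steps has error at most $2(N-1)LR/m$. We also prove lower bounds for all deterministic first-order methods. They show that tropical descent is optimal up to a constant factor for accuracies $\epsilon\ge LR/N$, and that it attains the optimal leading constant in high dimension. At high accuracy, $\Theta(N^2\log(LR/\epsilon))$ gradients are necessary and sufficient. For general location problems we sharpen the convergence to the hull, and we show that global convergence can fail with two data points.

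\paragraph{Keywords:} tropical quasi-convexity; tropical descent; last-iterate convergence; oracle complexity.

\section{Introduction}

Tropical geometry provides a piecewise linear setting for the statistics of phylogenetic trees and for problems in game theory. Many estimators in this setting minimize a loss on the tropical projective torus. These losses need not be classically convex. The loss of tropical linear regression \citep{akian}, for example, has flat valleys in which classical gradient descent stops.

\citet{talbut} introduced tropical descent for such problems. Their main theorem states that, on the location problems of \citet{comaneci}, the iterates approach the tropical convex hull of the data. To our knowledge this is the strongest guarantee available for the method. It identifies a minimizer when the hull is a single point, but it does not control the loss for larger samples. Since their experiments suggest more, they ask how far their convexity hypothesis can be weakened without losing global solvability.

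In this paper we show that, for Lipschitz losses, tropical convexity of the sub-level sets suffices. The loss need not be a location problem, the guarantee holds for the last iterate, and the error after $m$ steps is $O(N/m)$ regardless of the sample size. We then show that no deterministic first-order method has a better worst-case order during the first $N^2$ steps.

Raising coordinates while staying below an unknown solution is a familiar idea in discrete optimization. It appears in the detection of meet-closed predicates \citep{chase}, in value iteration for energy games \citep{brim}, and in L-convex minimization \citep{murota}; \citet{sabol} note the resemblance of the last of these to tropical descent. Our contribution to this argument is to show that gradients identify coordinates which may safely be raised, and to control the iterates after they overshoot. A second line of related work concerns $\ell_\infty$-contractions, which can be solved with polynomially many queries \citep{chen} and, by a recent preprint, in polynomial time \citep{openai,fearnley,comin}. The latter result covers mean payoff games, and hence explicit instances of tropical linear regression \citep{akian}. Those algorithms use an oracle which gives the correct sign in every coordinate of largest error, which a gradient need not do. Our results concern what can be achieved from local information about the loss.

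We proceed as follows. Section~\ref{sec:background} fixes notation and recalls the theorem of Talbut and Monod. Section~\ref{sec:descent} proves global convergence, sharpens the convergence to the hull, and gives counterexamples for centrality statistics. Section~\ref{sec:optimal} establishes the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Background and Preliminaries}\label{sec:background}

This section collects the geometry, the loss functions and the algorithm that we study.

\subsection{Tropical Geometry}

Throughout, $N\ge2$ and $[N]=\{1,\dots,N\}$. Logarithms are natural, inequalities between vectors are coordinate-wise, and $\wedge$ is the coordinate-wise minimum. We write $\vec e_j$ for a standard basis vector and $\vec 1_J=\sum_{j\in J}\vec e_j$. A function on the \emph{tropical projective torus} $\TPT N$ is treated as a function on $\R^N$ which is invariant under adding multiples of $\vec 1$.

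\begin{definition}[Tropical Distances]
For $\vec u\in\R^N$ let
\[
\sigma_j(\vec u)=u_j-\min_i u_i .
\]
The \emph{tropical norm} is $\|\vec u\|_\tr=\max_j\sigma_j(\vec u)$. The \emph{tropical metric} and the \emph{asymmetric tropical distance} are
\[
\dtr(\vec t,\vec y)=\|\vec y-\vec t\|_\tr,\qquad \dtri(\vec t,\vec y)=\sum_j\sigma_j(\vec y-\vec t).
\]
\end{definition}

At least one $\sigma_j$ vanishes, so $\dtri\le(N-1)\dtr$. The set $\{\vec y:\sigma_j(\vec y-\vec t)=0\}$ is the $j$th \emph{sector} at $\vec t$. Its points are represented by the vectors $\vec t+\vec u$ with $\vec u\ge\vec 0$ and $u_j=0$.

\begin{definition}[Tropical Convexity \citep{develin}]
A subset of $\TPT N$ is \emph{min-} (respectively \emph{max-}) \emph{tropically convex} if its preimage in $\R^N$ is closed under coordinate-wise minima (respectively maxima). The max-tropical convex hull of $\vec x_1,\dots,\vec x_K$ is
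\[
V=\{\max\nolimits_k(\vec x_k+\lambda_k\vec 1):\lambda_1,\dots,\lambda_K\in\R\}.
\]
A function $f$ is \emph{tropically quasi-convex} if its sub-level sets are min-tropically convex, that is, if
\[
f(\vec x\wedge\vec y)\le\max\{f(\vec x),f(\vec y)\}\quad\text{for all }\vec x,\vec y\in\R^N.
\]
\end{definition}

A ball of $\dtr$ is cut out by inequalities $v_i-v_j\le c_{ij}$, so it is tropically convex in both senses. Lipschitz constants always refer to $\dtr$. Each result below has a max-tropical counterpart, obtained by replacing $\vec t$ with $-\vec t$.

\subsection{Tropical Location Problems}

\begin{definition}[Location Problem \citep{comaneci}]
A function $h$ is \emph{star-quasi-convex with kernel} $\vec x$ if
\[
h(\vec t)=\gamma\big(\sigma_1(\vec t-\vec x),\dots,\sigma_N(\vec t-\vec x)\big)
\]
for some $\gamma$ which is non-decreasing in each argument. A (min-tropical) \emph{location problem} with data $\vec x_1,\dots,\vec x_K$ is a function $f=g(h_1,\dots,h_K)$, where $h_k$ is star-quasi-convex with kernel $\vec x_k$ and $g$ is non-decreasing in each argument.
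\end{definition}

A continuous location problem has a minimizer in the hull $V$ of its data \citep[Theorem 20]{comaneci}. \citet{talbut} put the following statistical problems in this form.

\begin{itemize}
\item \emph{Tropical linear regression}: $g=\max$, and $\gamma(\vec u)$ is the second smallest entry of $\vec u$.
\item \emph{$\infty$-Wasserstein projection}: $g=\max$, and $\gamma(\vec u)=\max_b\min_{i\in I_b}u_i$ for a partition $(I_b)$ of $[N]$.
\item \emph{Fermat--Weber points} and \emph{Fr\'echet means}: $h_k=\dtr(\cdot,\vec x_k)$, and $g$ is the mean or the root mean square.
\end{itemize}

In each case $\gamma$ is monotone and commutes with adding constants. For any such $\gamma$ we have $h(\vec t)=\gamma(\vec t-\vec x)-\min_i(t_i-x_i)$, and therefore $h(\vec t+\vec v)-h(\vec t)\le\max_iv_i-\min_iv_i$. Hence all of these losses are $1$-Lipschitz.

\subsection{Tropical Descent}

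For Lipschitz $f$, the \emph{Clarke derivative} $\partial f(\vec t)$ is the convex hull of the limits of gradients at points of differentiability tending to $\vec t$. Its elements are called \emph{Clarke gradients}. For every $\vec v$ it satisfies
\begin{equation}\label{eq:clarke}
\max_{\vec g\in\partial f(\vec t)}\vec g^\top\vec v\ \ge\ \limsup_{s\downarrow0}\frac{f(\vec t+s\vec v)-f(\vec t)}{s}
\end{equation}
\citep[Proposition 2.1.2 and Theorem 2.5.1]{clarke}. On the torus the coordinates of a gradient sum to zero, so a non-zero gradient has a negative coordinate.

\begin{definition}[Tropical Descent \citep{talbut}]
Given $\vec t_0$, step sizes $a_n>0$ and gradients $\nabla f(\vec t_n)$, \emph{tropical descent} is the iteration
\[
\vec t_{n+1}=\vec t_n+a_n\vec 1_{J_n},\qquad J_n=\{j:\nabla f(\vec t_n)_j<0\}.
\]
We say that the coordinates in $J_n$ are \emph{raised} at time $n$, and we write $s_{p,m}=\sum_{n=p}^{m-1}a_n$.
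\end{definition}

Like Talbut and Monod, we consider runs along which the gradient does not vanish, so that every $J_n$ is non-empty. For location problems they impose the following condition.

\begin{assumption}\label{ass:loc}
If $j\in J_n$, then $\sigma_j(\vec t_n-\vec x_k)=0$ for some $k$.
\end{assumption}

Clarke gradients satisfy this assumption: if $\sigma_j(\vec t-\vec x_k)>0$ for all $k$, then $f$ is non-decreasing in its $j$th coordinate near $\vec t$. To state their main result, put
\[
c_{jki}(\vec t)=[t_j-x_{kj}-t_i+x_{ki}]^+,\qquad \Delta_j(\vec t)=\sum_{i}\sum_{k}c_{jki}(\vec t).
\]

\begin{theorem}[\citealp{talbut}]\label{thm:old}
Let $f$ be a location problem and let Assumption~\ref{ass:loc} hold. Let $m\ge p$. If $a_n<\epsilon/N$ for all $n\ge p$ and $s_{p,m}\ge\max_j\Delta_j(\vec t_p)-K\epsilon$, then $\dtr(\vec t_m,V)\le\epsilon$.
\end{theorem}

For steps of order $n^{-1/2}$ they deduce $\dtr(\vec t_m,V)=O(1/\sqrt m)$, assuming that the iterates stay bounded. When $K=1$, the hull $V$ is a global minimizer.

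\section{Steepest Descent under Tropical Quasi-Convexity}\label{sec:descent}

We first determine what a gradient reveals about a tropically quasi-convex function. We then derive the convergence guarantees, and finally show that they do not extend to all location problems.

\subsection{Admissible Coordinates}

The gradient of a convex function rules out a half-space. Its tropical counterpart rules out a sector.

\begin{definition}[Admissible Coordinate]
A coordinate $j$ is \emph{admissible} for $f$ at $\vec t$ if $f(\vec y)\ge f(\vec t)$ whenever $\sigma_j(\vec y-\vec t)=0$.
\end{definition}

Part (i) of the next lemma is a form of the tropical Farkas lemma \citep{develin}; compare the forbidden states of \citet{chase}. Parts (ii) and (iii) together take the place of the subgradient inequality.

\begin{lemma}\label{lem:adm}
Let $f:\TPT N\to\R$.
\begin{enumerate}
\item[(i)] $f$ is tropically quasi-convex if and only if it has an admissible coordinate at every point.
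\item[(ii)] If $f$ is Lipschitz and tropically quasi-convex, $\vec g\in\partial f(\vec t)$ and $g_j<0$, then $j$ is admissible at $\vec t$.
\item[(iii)] If $f$ is $L$-Lipschitz and $j$ is admissible at $\vec t$, then
\begin{equation}\label{eq:key}
f(\vec t)\le f(\vec y)+L\,\sigma_j(\vec y-\vec t)\quad\text{for all }\vec y.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that no coordinate is admissible at $\vec t$. For each $j$ there is then some $\vec u^j\ge\vec 0$ with $u^j_j=0$ and $f(\vec t+\vec u^j)<f(\vec t)$. The coordinate-wise minimum of these $N$ points is $\vec t$, so $f$ is not tropically quasi-convex. Conversely, let $j$ be admissible at $\vec x\wedge\vec y$. One of $\vec x,\vec y$ lies in the $j$th sector at that point, so $f(\vec x\wedge\vec y)\le\max\{f(\vec x),f(\vec y)\}$.

(ii) Fix $\vec u\ge\vec 0$ with $u_j=0$. Suppose first that $f$ is differentiable at $\vec z$, with negative $j$th partial derivative. For small $s>0$ we have $f(\vec z+s\vec e_j)<f(\vec z)$. Since $\vec z=(\vec z+s\vec e_j)\wedge(\vec z+\vec u)$, quasi-convexity forces $f(\vec z)\le f(\vec z+\vec u)$.

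Now $\vec g$ is a convex combination of limits of gradients, and one of these limits has a negative $j$th coordinate. Hence $\vec t$ is a limit of points $\vec z$ as above, and $f(\vec t)\le f(\vec t+\vec u)$ by continuity.

(iii) The point $\vec y-\sigma_j(\vec y-\vec t)\vec e_j$ lies in the $j$th sector at $\vec t$, and its distance from $\vec y$ is $\sigma_j(\vec y-\vec t)$.
\end{proof}

\begin{remark}\label{rem:max}
Let $f=\max_kh_k$ be a location problem, and choose $k$ with $f(\vec t)=h_k(\vec t)$. Then every $j$ with $\sigma_j(\vec t-\vec x_k)=0$ is admissible at $\vec t$. Indeed, adding $\vec u\ge\vec 0$ with $u_j=0$ leaves $\min_i(t_i-x_{ki})$ unchanged, so $f(\vec t+\vec u)\ge h_k(\vec t+\vec u)\ge h_k(\vec t)$. In particular, $f$ is tropically quasi-convex.
\end{remark}

\subsection{Convergence Guarantees}

We can now prove our main convergence result.

\begin{theorem}\label{thm:global}
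Let $f$ be $L$-Lipschitz and tropically quasi-convex, and let $(\vec t_n)$ be generated by tropical descent with non-zero Clarke gradients. More generally, each $J_n$ may be any non-empty set of coordinates admissible at $\vec t_n$.
\begin{enumerate}
\item[(i)] If $a_n\to0$ and $\sum_na_n=\infty$, then $f(\vec t_m)\to\inf f$.
\item[(ii)] If $(a_n)$ is non-increasing, then for every $\vec y$ and all $p<m$ with $s_{p,m}\ge\dtri(\vec t_p,\vec y)$,
\[
f(\vec t_m)\le f(\vec y)+2La_p .
\]
\end{enumerate}
In particular, if $f$ has a minimizer within distance $R$ of $\vec t_0$, then $m$ steps of size $(N-1)R/m$ give
\[
f(\vec t_m)-\min f\le\frac{2(N-1)LR}{m}.
\]
\end{theorem}

\begin{proof}
We begin by showing that the iterates cannot pass a point whose loss is appreciably smaller than theirs.

\begin{claim}\label{cl:ceiling}
Let $p<m$, and represent $\vec y$ so that $\min_i(y_i-t_{pi})=0$. Suppose that $f(\vec t_n)>f(\vec y)+La_n$ for all $p\le n<m$. Then $t_{mj}<y_j$ for every $j\in J_p\cup\dots\cup J_{m-1}$, and $s_{p,m}<\dtri(\vec t_p,\vec y)$.
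\end{claim}

\begin{proof}
We have $\vec t_p\le\vec y$. If $\vec t_n\le\vec y$ and $j\in J_n$, then \eqref{eq:key} gives
\[
y_j-t_{nj}\ge\sigma_j(\vec y-\vec t_n)>a_n.
\]
So $t_{n+1,j}<y_j$ for all $j\in J_n$, and $\vec t_{n+1}\le\vec y$. The first assertion follows by induction. Each step raises at least one coordinate, so
\[
s_{p,m}\le\sum_i(t_{mi}-t_{pi})<\sum_i(y_i-t_{pi})=\dtri(\vec t_p,\vec y).\qedhere
\]
\end{proof}

This produces one good iterate. Later steps may increase the loss, and we must show that these increases do not accumulate. We do so by applying \eqref{eq:key} with an earlier iterate in the role of $\vec y$. For $p\le n$ and $j\in J_n$ it reads
\begin{equation}\label{eq:back}
f(\vec t_n)\le f(\vec t_p)+L\Big(\max_i(t_{ni}-t_{pi})-(t_{nj}-t_{pj})\Big).
\end{equation}

\begin{claim}\label{cl:mono}
If $(a_n)$ is non-increasing, then $f(\vec t_m)\le f(\vec t_p)+La_p$ for all $m\ge p$.
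\end{claim}

\begin{proof}
We use induction on $m-p$. If $J_p,\dots,J_{m-1}$ are pairwise disjoint, then $\vec 0\le\vec t_m-\vec t_p\le a_p\vec 1$, and the Lipschitz property gives the claim.

Otherwise, let $n$ be the least index for which $J_n$ shares a coordinate $j$ with some $J_q$, $p\le q<n$. Then $p<n<m$, $\vec t_n-\vec t_p\le a_p\vec 1$, and $t_{nj}-t_{pj}=a_q\ge a_n$. By \eqref{eq:back},
\[
f(\vec t_n)+La_n\le f(\vec t_p)+La_p .
\]
The inductive hypothesis gives $f(\vec t_m)\le f(\vec t_n)+La_n$, which completes the step.
\end{proof}

\begin{claim}\label{cl:any}
If $a_n\le a$ for $p\le n<m$, and $r=|J_p\cup\dots\cup J_{m-1}|$, then $f(\vec t_m)\le f(\vec t_p)+2rLa$.
\end{claim}

\begin{proof}
We use induction on $r$; if $r=0$ then $m=p$. For $r>0$, let $j$ maximize $t_{mj}-t_{pj}$, and let $n\in[p,m)$ be the last time at which $j$ is raised. Then
\[
\max_i(t_{ni}-t_{pi})\le t_{mj}-t_{pj}=t_{nj}-t_{pj}+a_n .
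\]
By \eqref{eq:back}, $f(\vec t_n)\le f(\vec t_p)+La$, and hence $f(\vec t_{n+1})\le f(\vec t_p)+2La$. At most $r-1$ distinct coordinates are raised at the times in $[n+1,m)$, so the inductive hypothesis applies to that interval.
\end{proof}

For (ii), Claim~\ref{cl:ceiling} yields $n\in[p,m)$ with $f(\vec t_n)\le f(\vec y)+La_n$. Claim~\ref{cl:mono} then gives $f(\vec t_m)\le f(\vec y)+2La_n\le f(\vec y)+2La_p$. The final assertion of the theorem is the case $p=0$, since $\dtri\le(N-1)\dtr$.

For (i), fix $\vec y$ and $p$. Since $s_{p,m}\to\infty$, Claim~\ref{cl:ceiling} yields $n\ge p$ with $f(\vec t_n)\le f(\vec y)+La_n$. By Claim~\ref{cl:any},
\[
\limsup_{m\to\infty}f(\vec t_m)\le f(\vec y)+(2N+1)L\sup_{n\ge p}a_n .
\]
We let $p\to\infty$ and take the infimum over $\vec y$.
\end{proof}

We next return to arbitrary location problems and strengthen Theorem~\ref{thm:old} in its own setting. The steps may be $N$ times larger, and the sum over the data may be replaced by a maximum:
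\[
\Lambda_j(\vec t)=\sum_i\max_kc_{jki}(\vec t)\ \le\ (N-1)\max_k\dtr(\vec t,\vec x_k).
\]
The proof refines the potential argument of Talbut and Monod.

\begin{theorem}\label{thm:hull}
Let $f$ be a location problem and let Assumption~\ref{ass:loc} hold. Let $m\ge p$. If $a_n\le\epsilon$ for $p\le n<m$ and
\[
s_{p,m}\ge\max_j\ \min\{\Lambda_j(\vec t_p)-\epsilon,\ \Delta_j(\vec t_p)-K\epsilon\},
\]
then $\dtr(\vec t_m,V)\le\epsilon$. Moreover, if $D\ge\max_k\dtr(\vec t_0,\vec x_k)$ and all steps are at most $D$, then $\dtr(\vec t_n,V)\le D$ and $\dtr(\vec t_n,\vec v)\le3D$ for all $n$ and all $\vec v\in V$.
\end{theorem}

\begin{proof}
Let $\delta_j(\vec t)=\min_k\sigma_j(\vec t-\vec x_k)\ge0$. The point $\vec v=\max_k\big(\vec x_k+\min_i(t_i-x_{ki})\vec 1\big)$ lies in $V$ and satisfies $t_j-v_j=\delta_j(\vec t)$. Therefore
\begin{equation}\label{eq:dist}
\dtr(\vec t,V)\le\max_j\delta_j(\vec t).
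\end{equation}
No step decreases $\min_i(t_i-x_{ki})$. Together with Assumption~\ref{ass:loc}, this gives
\begin{equation}\label{eq:delta}
\delta_j(\vec t_{n+1})\le a_n\ \text{ if }j\in J_n,\qquad \delta_j(\vec t_{n+1})\le\delta_j(\vec t_n)\ \text{ if }j\notin J_n.
\end{equation}

Suppose that $\delta_j(\vec t_m)>\epsilon$ for some $j$. Reading \eqref{eq:delta} backwards in time, we find that $j\notin J_n$ and $\delta_j(\vec t_n)>\epsilon$ for all $n\in[p,m)$. For such an $n$, choose $i\in J_n$ and $k$ with $\sigma_i(\vec t_n-\vec x_k)=0$. Then
\[
c_{jki}(\vec t_n)=\sigma_j(\vec t_n-\vec x_k)>\epsilon\ge a_n .
\]
The step replaces $c_{jk'i}$ by $[c_{jk'i}-a_n]^+$ for every $k'$, and it increases no term $c_{jk'i'}$. So both $\Lambda_j$ and $\Delta_j$ decrease by at least $a_n$.

At time $m$ we have $\max_ic_{jki}(\vec t_m)=\sigma_j(\vec t_m-\vec x_k)>\epsilon$ for every $k$. Thus $\Lambda_j(\vec t_m)>\epsilon$ and $\Delta_j(\vec t_m)>K\epsilon$. It follows that $s_{p,m}<\Lambda_j(\vec t_p)-\epsilon$ and $s_{p,m}<\Delta_j(\vec t_p)-K\epsilon$, contrary to the hypothesis. The first assertion now follows from \eqref{eq:dist}.

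For the second, $\delta_j(\vec t_0)\le D$, so \eqref{eq:delta} and \eqref{eq:dist} give $\dtr(\vec t_n,V)\le D$ for all $n$. The hull $V$ lies in the ball of radius $D$ about $\vec t_0$, so its diameter is at most $2D$.
\end{proof}

\begin{remark}
Both conditions are essentially sharp. Take $f=\|\cdot\|_\tr$, with gradients of the form $\vec e_i-\vec e_j$. From a point close enough to $\vec 0$, one step of size $a>\epsilon$ leaves the $\epsilon$-ball. From $(R,0,\dots,0)$, reaching that ball requires $s_{0,m}\ge(N-1)(R-\epsilon)$, while the theorem asks for $(N-1)R-\epsilon$.
\end{remark}

Combining the two theorems gives rates which do not involve $K$ and need neither a fixed horizon nor a boundedness assumption.

\begin{corollary}\label{cor:rates}
Let $f$ be a location problem, let Assumption~\ref{ass:loc} hold, and let $D>0$ be at least $\max_k\dtr(\vec t_0,\vec x_k)$.
\begin{enumerate}
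\item[(i)] With $a_n=3ND/(n+3N)$, we have $\dtr(\vec t_m,V)\le9ND/m$ for all $m\ge6N$.
\item[(ii)] If the hypotheses of Theorem~\ref{thm:global} also hold, the same steps give $f(\vec t_m)-\min f\le18LND/m$ for all $m\ge 6N$.
\item[(iii)] If $K=1$ and $a_n=D\,2^{-1-\lfloor n/(2N-3)\rfloor}$, then $\dtr(\vec t_m,\vec x_1)\le D\,2^{-\lfloor m/(2N-3)\rfloor}$ for all $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), put $p=\lfloor m/3\rfloor-2N\ge0$. Then $m/3\le p+3N\le(m+3N)/3$, so
\[
a_p\le\frac{9ND}{m},\qquad s_{p,m}\ge3ND\log\frac{m+3N}{p+3N}\ge3ND .
\]
Let $\vec y\in V$, chosen to be a minimizer in case (ii). All steps are at most $D$, so by Theorem~\ref{thm:hull} both $\Lambda_j(\vec t_p)$ and $\dtri(\vec t_p,\vec y)$ are at most $3(N-1)D$. We apply Theorem~\ref{thm:hull} with $\epsilon=a_p$ for (i), and Theorem~\ref{thm:global}(ii) for (ii).

For (iii), suppose that $\dtr(\vec t_p,\vec x_1)\le r$. Then $2N-3$ steps of size $r/2$ have total length $(N-1)r-r/2\ge\max_j\Lambda_j(\vec t_p)-r/2$. By Theorem~\ref{thm:hull}, the distance stays at most $r$ during these steps and is at most $r/2$ after them.
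\end{proof}

Part (ii) applies with $L=1$ to tropical linear regression and $\infty$-Wasserstein projection, for every dataset and every starting point. For these problems a vanishing gradient is no obstacle. Remark~\ref{rem:max} supplies, at every point, a coordinate which is admissible and satisfies Assumption~\ref{ass:loc}.

\subsection{Centrality Statistics}

The experiments of \citet{talbut} suggest global convergence for Fermat--Weber points and Fr\'echet means as well. This fails in general, although both losses are classically convex location problems. As in the counterexamples to sign descent of \citet{karimireddy}, the cause is a conserved linear quantity.

\begin{proposition}\label{prop:fail}
Write $\vec x(c)=(0,0,c,c)\in\TPT4$, and fix any step sizes $a_n\in(0,1]$. For almost every $\vec t_0$ with $\|\vec t_0\|_\tr<1$, each loss below is differentiable with non-zero gradient at every iterate of tropical descent, and:
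\begin{enumerate}
\item[(i)] for the Fr\'echet mean of $\vec x(-2),\vec x(10)$, we have $\min f=6$ but $f(\vec t_n)>\sqrt{40}$ for all $n$;
\item[(ii)] for the Fermat--Weber point of $\vec x(-2),\vec x(6),\vec x(10)$, we have $\min f=4$ but $f(\vec t_n)>16/3$ for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the ball $\|\vec t\|_\tr<2$ we have
\[
\dtr(\vec t,\vec x(c))=\begin{cases}\max(t_1,t_2)-\min(t_3,t_4)+c,&c\ge2,\\ \max(t_3,t_4)-\min(t_1,t_2)-c,&c\le-2.\end{cases}
\]
Both cases occur in each dataset. Hence, at a point of this ball with $t_1\ne t_2$ and $t_3\ne t_4$, the loss is differentiable, and exactly two coordinates are raised: the smaller of $t_1,t_2$ and the smaller of $t_3,t_4$.

Such a step preserves $w=(t_1+t_2-t_3-t_4)/2$. It also preserves the bounds $|t_1-t_2|\le1$ and $|t_3-t_4|\le1$. Since $|w|<1$, these bounds imply $\|\vec t\|_\tr<2$. A tie $t_1=t_2$ or $t_3=t_4$ can occur only if the corresponding initial difference is one of the countably many finite sums $\sum\pm a_n$. So for almost every $\vec t_0$ there are no ties, and $\|\vec t_n\|_\tr<2$ for all $n$.

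The distances from any point to $\vec x(-2)$ and $\vec x(10)$ sum to at least $12$. This gives the stated minima, attained at $\vec x(4)$ and $\vec x(6)$. Combined with $\dtr(\vec t_n,\vec x(-2))<4$, it gives $f(\vec t_n)^2>(4^2+8^2)/2$ in (i). Combined with $\dtr(\vec t_n,\vec x(6))>4$, it gives $f(\vec t_n)>16/3$ in (ii).
\end{proof}

\section{Optimality of Tropical Descent}\label{sec:optimal}

We now compare tropical descent with all other deterministic methods, in the black-box model of \citet{nemirovski}.

\subsection{Oracle Complexity}

\begin{definition}[Oracle Complexity]
Fix $L,R>0$ and $0<\epsilon<LR$. Let $\mathcal F$ consist of the $L$-Lipschitz tropically quasi-convex functions on $\TPT N$ which have a minimizer of tropical norm at most $R$, and which satisfy $\partial f(\vec t)\ne\{\vec 0\}$ whenever $\vec t$ is not a minimizer.

A \emph{method} deterministically chooses queries $\vec q_1,\vec q_2,\dots$, and after each query it receives the germ of $f$ at that point. We write $Q$ for the least $T$ such that some method achieves $\min_{n\le T}f(\vec q_n)\le\min f+\epsilon$ for every $f\in\mathcal F$.
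\end{definition}

The germ determines the value, the Clarke derivative and any higher derivatives. The model therefore includes classical descent, Adam and their tropical variants.

\begin{theorem}\label{thm:oracle}
Let $\kappa=\lceil LR/\epsilon\rceil-1$. Then
\begin{equation}\label{eq:Q}
\frac{N^2}{54}\log\Big(1+\frac\kappa N\Big)\ \le\ Q\ \le\ 1+\min\big\{(N-1)\kappa,\ N^2\log(1+\kappa)\big\},
\end{equation}
and
\begin{equation}\label{eq:Qsharp}
Q\ \ge\ \Bigg(1-4\sqrt{\frac{\kappa\log(4N\kappa)}{N}}\Bigg)N\kappa .
\end{equation}
Tropical descent from $\vec 0$ with constant step $\epsilon/L$ achieves the bound $1+(N-1)\kappa$. Both lower bounds hold even for location problems of the form $\max_kh_k$.
\end{theorem}

For $\kappa\le N$ this gives $Q=\Theta(N\kappa)$, so tropical descent is optimal up to an absolute constant. If $\kappa\log N=o(N)$, it is optimal up to a factor $1+o(1)$. For $\kappa\ge N^{1+c}$ with $c>0$ fixed, we obtain $Q=\Theta(N^2\log\kappa)$. This is a factor of order $N$ more than the $O(N\log\kappa)$ queries which suffice for classically convex functions \citep{nemirovski}.

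We prove the upper bounds in the next subsection. The lower bounds follow from Lemmas~\ref{lem:reduce}, \ref{lem:count} and~\ref{lem:coins}.

\subsection{Upper Bounds}

The second method below follows the balanced-query strategy that \citet{chen} use for contractions. The balancing property of asymmetric Fermat--Weber points is a case of \citet[Theorem 15]{joswig}, and we include the short argument.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:oracle}]
Put $a=\epsilon/L$, so that $R\le(\kappa+1)a$. Represent a minimizer by $\vec y\in[0,R]^N$ with $\min_iy_i=0$. Call a point \emph{bad} if its loss exceeds $\min f+\epsilon$. A non-zero Clarke gradient is available at every bad point.

Run tropical descent from $\vec 0$ with step $a$, and suppose that $\vec t_0,\dots,\vec t_{m-1}$ are bad. By Claim~\ref{cl:ceiling}, every raised coordinate satisfies $t_{mj}<y_j$. So each coordinate is raised at most $\kappa$ times, and one is never raised. Hence $m\le(N-1)\kappa$.

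For the second bound we maintain a candidate set, initially $W=\{0,a,\dots,\kappa a\}^N$. It contains a point $\vec y'$ with $\vec 0\le\vec y-\vec y'\le a\vec 1$, and $\vec y'$ is not bad. We query a minimizer $\vec q$ of the coercive function $\sum_{\vec w\in W}\dtri(\cdot,\vec w)$. Its one-sided derivative at $\vec q$ in the direction $\vec e_j$ is
\[
N\,\big|\{\vec w\in W:\sigma_j(\vec w-\vec q)=0\}\big|-|W|,
\]
which must be non-negative. So every sector at $\vec q$ contains at least $|W|/N$ candidates.

If $\vec q$ is bad, Lemma~\ref{lem:adm}(ii) gives an admissible coordinate, and we discard the candidates in its sector. All of them are bad, so $\vec y'$ remains. After $T$ bad queries we have $1\le(\kappa+1)^N(1-1/N)^T$, and hence $T\le N^2\log(1+\kappa)$.
\end{proof}

\subsection{Lower Bounds}

We reduce the lower bounds to a combinatorial game.

\begin{definition}[Sector Game]
In round $n$ a player names a point $\vec q_n\in\R^N$, and an adversary answers with a coordinate $j_n$. A target $\vec y\in\{0,\dots,\kappa\}^N$ is \emph{consistent} with this answer if $\sigma_{j_n}(\vec y-\vec q_n)\ge1$. The adversary \emph{survives $T$ rounds} if some target is consistent with the first $T$ answers.
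\end{definition}

\begin{lemma}\label{lem:reduce}
If the adversary can survive $T\ge1$ rounds against every deterministic player, then $Q>T$. This remains true when $\mathcal F$ is restricted to location problems of the form $\max_kh_k$.
\end{lemma}

\begin{proof}
Since $\kappa<LR/\epsilon$, we may rescale the domain and the values so that $L=1$, $R=\kappa$ and $\epsilon<1$. Put $\eta=(1-\epsilon)/(2T)$ and
\[
\theta(s)=\begin{cases}s,&s\le0,\\ \eta(1-e^{-s/\eta}),&s\ge0.\end{cases}
\]
Then $0<\theta'\le1$ and $\theta<\eta$. Given $\vec q_n$ and $j_n$, let $\vec x_n=\vec q_n+\vec e_{j_n}$ and define
\[
h_n(\vec t)=\min_{i\ne j_n}\sigma_i(\vec t-\vec x_n),\qquad \psi_n=\theta(h_n-1)-2n\eta,\qquad f_n=\max_{p\le n}\psi_p .
\]
Each $\psi_n$ is $1$-Lipschitz and star-quasi-convex with kernel $\vec x_n$. So each $f_n$ is a $1$-Lipschitz location problem, and it is tropically quasi-convex by Remark~\ref{rem:max}.

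A method becomes a deterministic player if we respond to its $n$th query with the germ of $f_n$ at $\vec q_n$. (On histories where the method is undefined, the player moves arbitrarily.) Take a play in which the adversary survives $T$ rounds, with consistent target $\vec y$, and set $f=f_T$.

We first check that the responses are those of $f$. We have $h_n(\vec q_n)=1$, so $f_n(\vec q_n)\ge-2n\eta$. For $p>n$ we have $\psi_p<-2n\eta-\eta$ everywhere. Therefore $f=f_n$ near $\vec q_n$, and the method queries exactly $\vec q_1,\dots,\vec q_T$ when it is run on $f$.

Next we check that $f\in\mathcal F$. Consistency implies that the minimum entry of $\vec y-\vec x_n$ is attained at some $i\ne j_n$, so $h_n(\vec y)=0$ for all $n$. Since $h_n\ge0$, the point $\vec y$ minimizes $f$, with $f(\vec y)=-1-2\eta$ and $\|\vec y\|_\tr\le\kappa$. If $\vec t$ is not a minimizer and $f(\vec t)=\psi_n(\vec t)$, then $h_n(\vec t)>0$. In that case $h_n(\vec t-s\vec e_{j_n})=h_n(\vec t)+s$ for $s>0$. As $\theta'>0$, inequality \eqref{eq:clarke} with $\vec v=-\vec e_{j_n}$ shows that $\partial f(\vec t)\ne\{\vec 0\}$.

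Finally, for every $n\le T$,
\[
f(\vec q_n)-f(\vec y)\ge1-2(n-1)\eta>1-2T\eta=\epsilon.\qedhere
\]
\end{proof}

The adversary would like to answer with a coordinate that eliminates only about a $1/N$ fraction of the targets. The obstacle is that several coordinates of $\vec y-\vec q$ may nearly tie for the minimum. However, a near-tie determines one coordinate of $\vec y$ from the others, so the adversary can impose it and drop that coordinate. This trade of dimension for density is in the spirit of \citet{raz}.

\begin{lemma}\label{lem:count}
The adversary can always survive $N-1$ rounds. If $\kappa\ge16$, it can survive at least $\frac{1}{54}N^2\log(1+\kappa/N)$ rounds.
\end{lemma}

\begin{proof}
For the first assertion, the adversary answers $\vec q$ with a coordinate $j$ minimizing $q_j$. This answer is consistent with $\vec 1-\vec e_i$ for every $i\ne j$. After $N-1$ rounds some $i$ has not been used.

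Now let $\kappa\ge16$, and set
\[
r=\lfloor N/2\rfloor,\qquad \tau=\frac1{4N}+\frac2\kappa\le\frac14,\qquad \beta=\tau+\min\Big\{\frac12,\frac2N\Big\}\le\frac34 .
\]
The adversary maintains a set $A\subseteq[N]$ and a non-empty set $W$ of targets consistent with all its answers. It ensures that each $\vec y\in W$ is determined, within $W$, by its coordinates in $A$. Initially $A=[N]$ and $W=\{0,\dots,\kappa\}^N$. Given a query $\vec q$, define for $j\in A$
\[
z_j(\vec y)=(y_j-q_j)-\min_{i\in A\setminus\{j\}}(y_i-q_i)\ \le\ \sigma_j(\vec y-\vec q).
\]
The adversary applies the following rules, and it stops at the $r$th deletion. Until then $|A|\ge N-r+1$, so $1/|A|\le\min\{1/2,2/N\}$.

\emph{Deletion.} Suppose that for some $j\in A$, at least $\tau|W|$ of the targets in $W$ satisfy $0\le z_j<1$. The adversary keeps only these targets, deletes $j$ from $A$, and considers the same query again. A half-open unit interval contains exactly one integer. So on the new $W$, the coordinate $y_j$ is determined by the coordinates remaining in $A$, and the invariant is preserved.

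\emph{Answer.} Otherwise, note that the sets $\{z_j<0\}$ for $j\in A$ are disjoint. One of them therefore contains at most $|W|/|A|$ targets of $W$. For this $j$, at most $\beta|W|$ targets of $W$ satisfy $z_j<1$. The adversary answers $j$ and discards them. The remaining targets are consistent with the answer.

If the adversary never stops, there is nothing to prove. If it stops after $T$ answers, it has survived $T$ rounds, and
\[
(\kappa+1)^N\tau^r(1-\beta)^T\le|W|\le(\kappa+1)^{N-r}.
\]
Write $x=\kappa/N$. We have $-\log(1-\beta)\le2\beta$, because $\beta\le3/4$. We also have $r\ge N/3$, $\tau\kappa=2+x/4$ and $\beta\le9(1+x)/(4Nx)$. Hence
\[
T\ge\frac{r\log(\tau\kappa)}{2\beta}\ge\frac{2N^2}{27}\cdot\frac{x}{1+x}\log\Big(2+\frac x4\Big).
\]
It remains to show that $\frac{x}{1+x}\log(2+x/4)\ge\frac14\log(1+x)$. For $x\le1$, the left side is at least $\frac x2\log2\ge\frac x4$. For $x\ge1$, we use $\frac{x}{1+x}\ge\frac12$ and $(2+x/4)^2\ge1+x$.
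\end{proof}

With Lemma~\ref{lem:reduce}, this proves the lower bound in \eqref{eq:Q} for $\kappa\ge16$. For $\kappa<16$ we have $Q\ge N\ge N\kappa/54$, which suffices because $\log(1+x)\le x$.

To obtain the leading constant in \eqref{eq:Qsharp} we use a different adversary. It keeps its own copy of tropical descent, and it concedes one step of that copy per query.

\begin{lemma}\label{lem:coins}
Let $\rho=\sqrt{\kappa\log(4N\kappa)/N}$ and suppose that $\rho<1/4$. Against every deterministic player, the adversary can survive at least $(1-4\rho)N\kappa$ rounds.
\end{lemma}

\begin{proof}
Put $\xi=\rho/\kappa$ and $b=\lceil\rho N\rceil$. Since $\rho N\ge1$, we have $b\le2\rho N<N$. For each $i\in[N]$ and $0\le l<\kappa$, toss an independent hidden coin $(i,l)$ which shows heads with probability $\xi$. Let $y_i$ be the least $l$ for which $(i,l)$ shows heads, and let $y_i=\kappa$ if there is none.

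The adversary maintains levels $\ell_i$, initially $0$, and a set $A$, initially $[N]$. While $|A|>b$, it treats the current query $\vec q$ as follows. It selects the first $j\in A$ minimizing $q_j-\ell_j$, and uncovers the coin $(j,\ell_j)$.
\begin{itemize}
\item On heads, it deletes $j$ from $A$ and considers the same query again.
\item On tails, it answers $j$ and increases $\ell_j$ by one. If now $\ell_j=\kappa$, it deletes $j$ from $A$.
\end{itemize}
For $i\in A$, the coins $(i,l)$ with $l<\ell_i$ have shown tails, and $(i,\ell_i)$ is still covered. For $i\notin A$ we have $\ell_i=y_i$.

Consider an answer $j$, with the levels and the set $A$ as they were just before it. If some $i\in A\setminus\{j\}$ has heads on $(i,\ell_i)$, then
\[
y_i-q_i=\ell_i-q_i\le\ell_j-q_j\le y_j-q_j-1,
\]
so the answer is consistent with $\vec y$. The play so far depends only on the uncovered coins. Conditionally on them, the probability that no such $i$ exists is at most
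\[
(1-\xi)^b\le e^{-\rho^2N/\kappa}=\frac1{4N\kappa}.
\]
There are at most $N\kappa$ answers, so with probability at least $3/4$ all of them are consistent with $\vec y$.

The process ends with $|A|=b$. The number of answers is then $\sum_i\ell_i\ge\sum_iy_i-b\kappa$. Since $\Pr(y_i<\kappa)\le\kappa\xi=\rho$, the expectation of $\sum_i(\kappa-y_i)$ is at most $\rho N\kappa$. By Markov's inequality, $\sum_iy_i\ge(1-2\rho)N\kappa$ with probability at least $1/2$. Some outcome of the coins has both properties, and for that outcome the adversary survives at least $(1-4\rho)N\kappa$ rounds.
\end{proof}

The bound \eqref{eq:Qsharp} is trivial when $\rho\ge1/4$, so the proof of Theorem~\ref{thm:oracle} is complete.

\section{Conclusion and Discussion}\label{sec:conclusion}

We have extended the global solvability of tropical descent from 1-sample problems to all Lipschitz tropically quasi-convex functions, with last-iterate error $O(N/m)$. This proves the global convergence that \citet{talbut} observed for tropical linear regression and $\infty$-Wasserstein projection. For other location problems the iterates approach the hull at the same rate, but Proposition~\ref{prop:fail} shows that they need not approach a minimizer. That example uses data with tied coordinates. Ultrametric data also have ties, and it would be interesting to know whether this explains the weaker performance they report for centrality statistics on some coalescent samples.

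Our bounds determine the oracle complexity up to constants when $\kappa=O(N)$ and when $\kappa\ge N^{1+c}$. Between these ranges they differ by a factor $O(\log N)$, which we have not removed. The hard functions depend on the method, so the lower bounds are proved for deterministic methods only, and the randomized complexity is open.

Finally, the method which uses $O(N^2\log\kappa)$ gradients stores exponentially many candidates, whereas a step of tropical descent costs $O(N)$ operations beyond its gradient. In view of the recent polynomial-time algorithms for contractions \citep{openai,fearnley}, it is natural to ask whether the optimal number of gradients can be attained with polynomial work per step.

\end{document}
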